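# On Size-Independent Dwell-Time Conditions for Networks with Switching Topology and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the kind of slow switching under which stability of every frozen topology implies stability of a switched network of arbitrary size. The agents are globally Lipschitz and may have bounded time-varying delays. The graph may be directed and time-varying. The frozen networks are assumed exponentially stable with common constants. First, we prove that an average dwell time along time-respecting paths suffices, with each hop counted as one unit of time. The threshold depends only on the Lipschitz and stability constants. On fixed graphs of bounded degree this condition is also necessary, up to the value of the threshold, for a guarantee that covers all such agents. Second, we prove that any dwell time giving uniform exponential stability when imposed on the whole network still does so when imposed only within a size-independent radius. Finally, we treat decomposable systems with noncommuting symmetric patterns of bounded absolute row sums. Under the path condition and small output delays, pointwise stabilizability and detectability of the agent-sized model give output feedback stabilization for every network size. Given a uniform spectral gap, the same holds for consensus. On graphs of bounded degree, these conclusions extend to links with independent holding times uniformly distributed over a sufficiently wide range.

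## 1. Introduction

Vehicle formations, sensor arrays and segmented mirrors consist of many subsystems, each interacting with a few others. When the subsystems are identical and a pattern matrix describes their interaction, the network is called decomposable. For a fixed symmetric pattern, stability is decided by a system of the size of one agent, parametrized by the eigenvalues of the pattern; see Fax and Murray (2004) and Massioni and Verhaegen (2009). A design based on that small system is valid for any number $N$ of agents.

Switching puts this independence of $N$ at risk. One line of work adds a structural hypothesis, such as a common Lyapunov function, a small gain, or dissipativity; see Popov and Werner (2012), Eichler et al. (2014), Reber and Webb (2019), Sharifi et al. (2022), and Jang and Bridgeman (2025). Such hypotheses ask for more than stability of each topology.

Another line asks only for that stability and slows down the switching; see Morse (1996), Hespanha and Morse (1999), and Chatterjee and Liberzon (2007). Recent multi-agent versions include Sekercioglu et al. (2026) and Zaccherini et al. (2026). These conditions count the switches of the whole network. If each link switches at its own pace, the count grows with $N$, so the conditions fail in large networks however slow the links are.

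Zakwan, Ahmed and Bajcinca (2020) combine an agent-sized LPV model with a range dwell time and a time-varying output delay. Their pattern moves between two commuting matrices under one scalar signal, so all links share a clock. Recent modal reductions under switching still require commutativity; see Jeter et al. (2026).

In this paper, we give a dwell-time theory that needs neither a shared clock nor commutativity.

1. An average dwell time along time-respecting paths guarantees stability, with constants independent of the graph (Theorem 1).
2. On fixed graphs of bounded degree, this condition characterizes the notions of slow switching that work for all agents (Theorem 2 and Corollary 1).
3. A stabilizing network-wide dwell time can be enforced locally, without increasing its value (Theorem 3).
4. On graphs of bounded degree, random switching is tolerated at a rate per link that does not depend on $N$ (Theorem 4).

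We extend the positive results to consensus of linear agents under a uniform spectral gap, and apply them to the controller structure of Zakwan et al. (2020). Our setting differs from theirs in three ways: (i) the patterns need not commute, (ii) the links may switch asynchronously, and (iii) the agent-sized model is tested only at constant parameter values. In exchange, our thresholds are conservative and our gains may use several hops of communication.

The main difficulty is that spectral information controls only the Euclidean norm of the whole state. On expander graphs, the norm of a local operator cannot be estimated ball by ball (Chen et al., 2008). Sparse graphs with a uniform spectral gap are expanders, so this case cannot be avoided.

We use a contraction over time windows, as in the trajectory-based method of Ahmed et al. (2018), on the level sets of a weight built from the future switching instants. Other borrowed ideas are exponential weights (Combes and Thomas, 1973), propagation bounds from iterated integrals (Lieb and Robinson, 1972), partitions with random radii (Bartal, 1996), concentration from a spectral gap (Alon and Milman, 1985), and the usual path counting of percolation theory.

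Section 2 describes the model, Section 3 contains the stability theorems, Section 4 treats decomposable systems, and Section 5 concludes. Lemmas and the remaining proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. Vector inequalities hold entrywise. Given $\bar\tau\ge0$, set $x_t(\theta)=x(t+\theta)$ for $\theta\in[-\bar\tau,0]$. For continuous functions $\phi_1,\dots,\phi_N:[-\bar\tau,0]\to\mathbb R^n$, define $[\phi]\in\mathbb R^N$ and $\|\phi\|$ by
$$[\phi]_i=\max_\theta|\phi_i(\theta)|,\qquad \|\phi\|=\big|[\phi]\big|.$$
A vector $W\in\mathbb R^N$ acts by agentwise multiplication, and $1_U$ is the indicator vector of a set $U$. A system is *globally uniformly exponentially stable (GUES) with constants $(M,\alpha)$* if $\|x_t\|\le Me^{-\alpha(t-s)}\|x_s\|$ for all $t\ge s\ge0$ and all initial functions at time $s$. Here $M\ge1$ and $\alpha>0$. Piecewise constant functions are right-continuous and have finitely many jumps in bounded intervals.

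## 2. Modeling of Networks with Asynchronously Switching Topology

We study the network
$$\dot x_i(t)=f_i^{\sigma(t)}(t,x_t),\qquad i=1,\dots,N,\tag{1}$$
where $\sigma$ is piecewise constant with values in an arbitrary set of modes. Each $f_i^p$ is measurable in $t$, satisfies $f_i^p(t,0)=0$, and obeys
$$|f_i^p(t,\phi)-f_i^p(t,\psi)|\le\sum_j\Gamma^p_{ij}[\phi-\psi]_j\tag{2}$$
for a nonnegative matrix $\Gamma^p$ with $|\Gamma^p|\le L$. The norm bound holds, for example, if all row and column sums are at most $L$. Delays may differ between links, and no bound is placed on their derivatives.

**Definition 1.** A *schedule* consists of a piecewise constant directed graph $G(t)$ on the agents and a set of *events* $(i,t)$ with $t>0$, finitely many in each bounded interval. The links entering $i$ may change only at events of $i$. The network *follows* the schedule if

- $\Gamma_{ij}^{\sigma(t)}=0$ whenever $j\ne i$ and $j\to i$ is not a link of $G(t)$, and
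- the function $f_i^{\sigma(t)}$ is replaced by a different one only at events of $i$.

The schedule has a *fixed graph of degree $D$* if $G(t)$ is constant with in- and out-degrees at most $D$, where $D\ge1$. In that case $G$ lists the potential links, and the links in use may still switch. □

A dwell time for each link is not enough, as the following example shows.

**Example 1.** Place $N\ge3$ agents on a ring, and let $P(t)$ be the adjacency matrix of the active links. For $u,v,w\in\mathbb R^N$, consider the decomposable system
$$\dot u=-u+v,\qquad \dot v=-v+gP(t)u+w,\qquad \dot w=-w-gP(t)v,\tag{3}$$
which is built from a classical pencil of nilpotent $3\times3$ matrices. Put $\eta=w+gPu$. Between switches, $\dot v=-v+\eta$ and $\dot\eta=-\eta$. Thus the frozen networks are GUES with constants independent of $N$.

Allow the link $\{k,k+1\}$, with indices modulo $N$, to be reset at time $k$. Its two settings give values of $\eta_{k+1}(k)$ that differ by $gu_k(k)$. The resulting values of $u_{k+1}(k+1)$ differ by $gu_k(k)/(2e)$. For $g=22$, one setting therefore gives $|u_{k+1}(k+1)|\ge2|u_k(k)|$. The network is unstable, although each link waits at least $N$ time units between switches. □

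The disturbance in this example travels with the switches, as in a travelling-wave amplifier. We therefore count the switches that a traveller can meet.

**Definition 2.** A *journey* $\gamma$ is a finite sequence of waits and hops. During a wait, it stays at one agent while time increases. A hop at time $t$ instantly crosses a link of $G(t)$. The *length* $|\gamma|$ is the duration plus the number of hops.

The intervals $[k,k+1)$, $k=0,1,\dots$, are called *slots*. Let $m(\gamma)$ be the number of slots in which $\gamma$ passes through an event. For $\ell>0$, set
$$Z_\ell(i,s)=\sup\big\{m(\gamma)-|\gamma|/\ell:\ \gamma\text{ starts at }(i,s)\big\}\in[0,\infty].\tag{4}$$
The schedule has *dwell length $\ell$ with chatter bound $N_0$* if $Z_\ell\le N_0$ everywhere, that is, if $m(\gamma)\le N_0+|\gamma|/\ell$ for every journey. □

**Remark 1.** A network-wide average dwell time $\ell$ implies dwell length $\ell$. The new condition is much weaker, since distant parts of the network may switch independently. □

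## 3. Stability Analysis

The hypothesis on the dynamics concerns only frozen topologies.

**Assumption 1.** For every constant switching signal, (1) is GUES with constants $(M,\alpha)$. □

Appendix B reduces this assumption to an agent-sized test for decomposable systems. Fix $\beta\in(0,\alpha)$ and let
$$h=\Big\lceil\frac{\ln(30M)}{\alpha-\beta}\Big\rceil,\quad r=\lceil(15L+\beta)h\rceil+4,\quad \ell_0=r(r+h),\quad C=e^{1+3L+(L+\beta)(h+1)}.\tag{5}$$

**Theorem 1.** *Let the network (1)–(2) satisfy Assumption 1 and follow a schedule, and let $\ell\ge\ell_0$. If $Z_\ell(\cdot,s)$ is finite, then for all $t\ge s$,*
$$\|x_t\|\le Ce^{-\beta(t-s)}\Big(\sum_i e^{2rZ_\ell(i,s)}[x_s]_i^2\Big)^{1/2}.\tag{6}$$
*In particular, dwell length $\ell_0$ with chatter bound $N_0$ implies GUES with constants $(Ce^{rN_0},\beta)$.*

*Proof.* **Step 1: weights.** Fix $t$. For $a\le t$, define $Z^*(i,a)$ as in (4), using only journeys that end by time $t$. It is finite and $0\le Z^*\le Z_\ell$. Put
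$$W_i(a)=e^{rZ^*(i,a)},\qquad \kappa=r/\ell\le1/(r+h).$$
Suppose a journey $\gamma$ leads from $(j,a)$ to $(i,b)$, with $b\le t$. Concatenating it with journeys from $(i,b)$ gives
$$W_i(b)\le e^{\kappa|\gamma|}W_j(a).\tag{7}$$
If $b$ is an integer and $\gamma$ meets an event before time $b$, the concatenation gains a slot. Hence
$$W_i(b)\le e^{\kappa|\gamma|-r}W_j(a).\tag{8}$$

**Step 2: one window.** Let $a\ge s$ be an integer with $a+h\le t$. Write $W=W(a)$, $W'=W(a+h)$ and $\xi=[x_a]$. Take the matrices $\Psi_q,\Xi_q$ of Lemma 1 for $[a,a+h]$, and put $\Theta=\sum_{q>r}(\Psi_q+\Xi_q)$. For $\lambda>0$, define
$$U=\{i:(W_i')^2>\lambda\},\quad E=\{j:e^2W_j^2>\lambda\},\quad J=\{j:e^{2-2r}W_j^2>\lambda\}.$$
Let $y$ solve the frozen mode $\sigma(a)$ with $y_a=1_{E\setminus J}\,x_a$.

Take $i\in U$ and $q\le r$, so that $\kappa(h+q)\le1$. If $(\Psi_q)_{ij}>0$, then Lemma 1(i) and (7) give $j\in E$. If $(\Xi_q)_{ij}>0$, then Lemma 1(i) and (8) give $j\in J$.

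Now apply Lemma 1(iii) with $V=E\setminus J$ and restrict to the rows in $U$. Among the terms with $q\le r$, those containing $\Xi_q$ vanish, and those containing $\Psi_q$ involve only $1_J\xi$. Therefore
$$\big|1_U[x_{a+h}]\big|\le\|y_{a+h}\|+e^{Lh}|1_J\xi|+|1_U\Theta\xi|.\tag{9}$$
By Assumption 1, $\|y_{a+h}\|\le Me^{-\alpha h}|1_E\xi|$.

For any vectors $w\ge0$ and $\zeta$, we have $\int_0^\infty|1_{\{w^2>\lambda\}}\zeta|^2d\lambda=|w\zeta|^2$. Taking $L^2(d\lambda)$ norms in (9) thus gives
$$\big|W'[x_{a+h}]\big|\le\big(Me^{1-\alpha h}+e^{Lh+1-r}\big)|W\xi|+|W'\Theta\xi|.$$
By (7) and Lemma 1,
$$|W'\Theta\xi|\le2\sum_{q>r}e^{1+q}\frac{(2Lh)^q}{q!}|W\xi|\le2e^{1-r+2e^2Lh}|W\xi|.$$
Since $2e^2<15$ and $e/30+3e^{-3}<1/4$, the choices (5) yield
$$\big|W(a+h)[x_{a+h}]\big|\le\tfrac14e^{-\beta h}\big|W(a)[x_a]\big|.\tag{10}$$

**Step 3: iteration.** Let $a_0=\lceil s\rceil$. If $t<a_0$, then (6) follows from Lemma 1(ii). Otherwise, Lemma 1 on $[s,a_0]$ and (7) give
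$$\big|W(a_0)[x_{a_0}]\big|\le e^{1+eL}\big|W(s)[x_s]\big|.$$
Apply (10), discarding the factor $1/4$, on consecutive windows up to the last time $a_0+kh\le t$. On the remaining interval, the unweighted norm grows by at most $e^{Lh}$. Since $W\ge1$ and $kh\ge t-s-h-1$, we obtain (6). ■

### 3.1 Necessity of the Dwell-Length Condition

The next theorem shows that every journey meeting events often enough can be used for amplification.

**Theorem 2.** *For every $D\ge1$ and $\ell>0$, there are $L,M,c>0$ with the following property. Take any schedule with a fixed graph of degree $D$, and any journey with $m(\gamma)\ge\max\{1,|\gamma|/\ell\}$. Then some delay-free linear network of third-order agents follows the schedule, satisfies (2) and Assumption 1 with constants $L,M$ and $\alpha=1/2$, and has a nonzero solution with*
$$|x(t)|\ge c\,e^{m(\gamma)}|x(s)|$$
*for some $s\le t$ in the time span of $\gamma$.*

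A notion of slow switching can be viewed as a sequence of classes of schedules, indexed by a slowness parameter $k$. Theorems 1 and 2 determine which notions admit a dwell-time theorem.

**Corollary 1.** *Let $\mathscr F_1,\mathscr F_2,\dots$ be classes of schedules with fixed graphs of degree $D$ and arbitrary sizes. The following are equivalent.*

*(a) For all $L,M,\alpha$ and all sufficiently large $k$, the networks that satisfy (2) and Assumption 1 with these constants, and follow a schedule in $\mathscr F_k$, are GUES with common constants.*

*(b) For every $\ell$ and all sufficiently large $k$, the schedules in $\mathscr F_k$ have dwell length $\ell$ with a common chatter bound.*

**Remark 2.** Necessity concerns guarantees for all agents. A particular network may tolerate faster switching. The networks constructed for Theorem 2 use two patterns, one fixed and one switching. □

### 3.2 Local Enforcement of a Dwell Time

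Theorem 1 does not preserve the numerical value of a known dwell time. The next result does.

**Definition 3.** A schedule has *$R$-local dwell time $\delta$* if the following holds for any two events $(i,t)$, $(j,t')$ with $0<t'-t<\delta$. The agents $i$ and $j$ are more than $R$ hops apart in the graph of all links present at some time in $[t-R,t+R]$, with orientation ignored. □

**Theorem 3.** *Suppose that (1)–(2) is GUES with constants $(M,\alpha)$ for every switching signal whose jumps are at least $\delta>0$ apart. Let*
$$R\ge R_0:=h+8r(1+h/\delta).$$
*Then the network is GUES with constants $(C,\beta)$ whenever it follows a schedule with $R$-local dwell time $\delta$.*

No degree bound is needed. For fixed $L,M,\alpha,\delta$, the loss of decay rate is $O(R^{-1/2})$, uniformly over all graphs.

### 3.3 Independent Random Clocks

A random schedule on a fixed, nonrandom graph has *intensity at most $\nu$* if, for any agents $i_1,\dots,i_m$ and any $m$ distinct slots, the probability that each $i_k$ has an event in the $k$-th of these slots is at most $\nu^m$.

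**Theorem 4.** *Let (1)–(2) satisfy Assumption 1. Consider a random schedule with a fixed graph of degree $D$ and intensity at most*
$$\nu_0=\tfrac12e^{-2r}(D+3)^{-\ell_0-2}.$$
*For every deterministic initial time $s$ and initial function $\phi$, there is a random variable $Y$ with $\mathbb EY^2\le2C^2\|\phi\|^2$ such that*
$$\|x_t\|\le Ye^{-\beta(t-s)},\qquad t\ge s,$$
*simultaneously for all switching signals with which the network follows the schedule.*

**Remark 3.** The theorem gives both almost sure and mean-square exponential decay. The modes may be chosen with knowledge of all future events. By Lemma 2, it covers independent link clocks with holding times uniform on $[\underline\delta,\bar\delta]$, provided $\bar\delta-\underline\delta\ge eD/\nu_0$. Only the width of the range enters this condition. □

### 3.4 Zero-Mean Solutions

In consensus problems, the average of the agents need not decay, so Assumption 1 may fail. Let $\Pi$ replace each agent's state by the network average. We call $\phi$ *zero-mean* if $\Pi\phi=0$.

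**Assumption 2.** Each $f^p$ is linear in $\phi$, and $\sum_if_i^p(t,\phi)=0$ for zero-mean $\phi$. At each time there are symmetric weights $a_{ij}\ge0$, positive only on links of $G(t)$, with row sums at most $\Lambda$. Their Laplacian has second smallest eigenvalue at least $\underline\lambda>0$. □

**Theorem 5.** *Under Assumption 2, Theorems 1, 3 and 4 hold with both the stability hypotheses and the conclusions restricted to zero-mean solutions. The thresholds $\ell_0,R_0,\nu_0$ are replaced by ones that depend additionally on $\Lambda/\underline\lambda$.*

## 4. Application to Output Feedback of Decomposable Systems

For a matrix polynomial $F(\rho)=\sum_k\rho^kF_k$, write $F(P)=\sum_kP^k\otimes F_k$. Consider the plant
$$\dot x=\mathcal A(P(t))x+\mathcal B(P(t))u,\qquad y(t)=\mathcal C(P(t))x(t-\tau(t)),\tag{11}$$
where $\mathcal A,\mathcal B,\mathcal C$ are affine in $\rho$ and $\tau$ is measurable with values in $[0,\bar\tau]$. We use the observer-based controller of Zakwan et al. (2020), with polynomial gains and $P=P(t)$:
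$$u=\mathcal K(P)\hat x,\qquad \dot{\hat x}=(\mathcal A+\mathcal B\mathcal K)(P)\hat x+\mathcal L(P)\big(\mathcal C(P)\hat x-y\big).\tag{12}$$
In the agent coordinates $z_i=(x_i,\hat x_i-x_i)$, the closed loop is
$$\dot z=F(P(t))z+H(P(t))\big(z(t)-z(t-\tau(t))\big),\tag{13}$$
where
$$F=\begin{bmatrix}\mathcal A+\mathcal B\mathcal K&\mathcal B\mathcal K\\0&\mathcal A+\mathcal L\mathcal C\end{bmatrix},\qquad H=\begin{bmatrix}0&0\\\mathcal L\mathcal C&0\end{bmatrix}.$$
Its agent-sized model, with a constant parameter $\rho$, is
$$\dot\omega=F(\rho)\omega+H(\rho)\big(\omega(t)-\omega(t-\tau(t))\big).\tag{14}$$

Fix $\Lambda>0$ and a compact interval $\mathcal I\subset[-\Lambda,\Lambda]$. All patterns are symmetric with absolute row sums at most $\Lambda$. We distinguish two cases.

- **Stabilization.** The spectrum of each pattern lies in $\mathcal I$. We set $\tilde z=z$.
- **Consensus.** Each pattern is the Laplacian of a connected weighted graph, with nonzero eigenvalues in $\mathcal I\subset(0,\Lambda]$. We set $\tilde z=z-\Pi z$.

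A pattern signal *follows* a schedule with undirected graphs if its off-diagonal entries are supported on $G(t)$ and its $i$-th row changes only at events of $i$.

**Theorem 6.** *Let $F,H$ be any matrix polynomials for which (14) is GUES with common constants for all constant $\rho\in\mathcal I$. In either case, there are $\ell_1,c,C_1,\beta>0$, independent of $N$ and the schedule, such that every pattern signal following a schedule gives*
$$\|\tilde z_t\|\le C_1e^{-\beta(t-s)}\Big(\sum_ie^{2cZ_{\ell_1}(i,s)}[\tilde z_s]_i^2\Big)^{1/2}\tag{15}$$
*whenever $Z_{\ell_1}(\cdot,s)$ is finite. In particular:*

*(i) Dwell length $\ell_1$ with chatter bound $N_0$ gives exponential decay of $\tilde z$ with constants $(C_1e^{cN_0},\beta)$.*

*(ii) For random schedules with a fixed graph of degree $D$, the decay holds almost surely and in mean square when the intensity is below a positive threshold independent of $N$.*

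**Corollary 2.** *Suppose that $(\mathcal A(\rho),\mathcal B(\rho))$ is stabilizable and $(\mathcal A(\rho),\mathcal C(\rho))$ is detectable for each $\rho\in\mathcal I$. Then there are polynomial gains and a delay bound $\bar\tau>0$, independent of $N$, for which (11)–(12) satisfies the conclusions of Theorem 6 for all measurable delays in $[0,\bar\tau]$.*

**Remark 4.** In the stabilization case, the hypothesis of Corollary 2 is necessary, as the constant pattern $\rho I$ with $\tau=0$ shows. □

### 4.1 Computational Aspects

The gains and the delay bound are obtained from matrices of the size of one agent; see Lemma 4. A gain of degree $d$ uses information from agents within $d$ hops. As in Zakwan et al. (2020), the controller knows the current pattern and exchanges its own variables without delay. We have not optimized the thresholds, and $\nu_0$ in particular is very small.

## 5. Conclusion

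For Lipschitz networks with uniformly stable frozen topologies, counting switches along journeys gives a dwell-time theorem whose constants do not depend on the network size. On fixed graphs of bounded degree, it characterizes the notions of slow switching that work for all agents. Network-wide dwell times can also be enforced locally, and sufficiently slow independent random clocks need no coordination. For decomposable systems, an agent-sized test at constant parameter values then suffices, without commutativity. Sharp thresholds remain open, as does a converse within the class of single-pattern systems.

## References

Ahmed, S., Mazenc, F., and Özbay, H. (2018). Dynamic output feedback stabilization of switched linear systems with delay via a trajectory based approach. *Automatica*, 93.

Alon, N. and Milman, V.D. (1985). $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory Ser. B*, 38.

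Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. *Proc. IEEE FOCS*.

Chatterjee, D. and Liberzon, D. (2007). On stability of randomly switched nonlinear systems. *IEEE Trans. Automat. Control*, 52.

Chen, X., Tessera, R., Wang, X., and Yu, G. (2008). Metric sparsification and operator norm localization. *Adv. Math.*, 218.

Combes, J.M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34.

Eichler, A., Hoffmann, C., and Werner, H. (2014). Robust control of decomposable LPV systems. *Automatica*, 50.

Fax, J.A. and Murray, R.M. (2004). Information flow and cooperative control of vehicle formations. *IEEE Trans. Automat. Control*, 49.

Hespanha, J.P. and Morse, A.S. (1999). Stability of switched systems with average dwell-time. *Proc. IEEE CDC*.

Jang, I. and Bridgeman, L.J. (2025). Dissipativity and L2 stability of large-scale networks with changing interconnections. arXiv:2511.18551.

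Jeter, R., Boateng, A., Porfiri, M., and Belykh, I. (2026). Rate-selective synchronization in switching networks: when timing meets structure. arXiv:2611.03355.

Lieb, E.H. and Robinson, D.W. (1972). The finite group velocity of quantum spin systems. *Comm. Math. Phys.*, 28.

Massioni, P. and Verhaegen, M. (2009). Distributed control for identical dynamically coupled systems: a decomposition approach. *IEEE Trans. Automat. Control*, 54.

Morse, A.S. (1996). Supervisory control of families of linear set-point controllers, Part I: Exact matching. *IEEE Trans. Automat. Control*, 41.

Popov, A. and Werner, H. (2012). Robust stability of a multi-agent system under arbitrary and time-varying communication topologies and communication delays. *IEEE Trans. Automat. Control*, 57.

Reber, D. and Webb, B. (2019). Intrinsic stability: global stability of dynamical networks and switched systems resilient to any type of time-delays. arXiv:1906.04000.

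Sekercioglu, P., De Carli, N., and Dimarogonas, D.V. (2026). Safe formation control of open multi-robot systems with connectivity-preserving reconfiguration. arXiv:2609.29939.

Sharifi, M., Swikir, A., Noroozi, N., and Zamani, M. (2022). Compositional construction of abstractions for infinite networks of discrete-time switched systems. *Nonlinear Anal. Hybrid Syst.*, 44, 101173.

Sontag, E.D. (1985). An introduction to the stabilization problem for parametrized families of linear systems. *Contemp. Math.*, 47.

Zaccherini, T., Liu, S., and Dimarogonas, D.V. (2026). Observer-based control for multi-agent systems under communication-task graph mismatch and directed switching topologies. arXiv:2610.28094.

Zakwan, M., Ahmed, S., and Bajcinca, N. (2020). On output feedback stabilization of time-varying decomposable systems with switching topology and delay. *21st IFAC World Congress*. arXiv:2001.01593.

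## Appendix A. Technical Lemmas

Lemma 1 shows that the effect of switching is carried by journeys that meet events. Lemma 2 bounds $Z_\ell$ for random schedules.

**Lemma 1.** *Let (1)–(2) follow a schedule, and fix an interval $[a,a+T]$. There are nonnegative matrices $\Psi_q,\Xi_q$, $q\ge0$, with sums $\Psi,\Xi$, such that*
$$|\Psi_q|\le\frac{(LT)^q}{q!},\qquad|\Xi_q|\le\frac{(2LT)^q}{q!},$$
*and the following hold.*

*(i) If $(\Psi_q)_{ij}>0$, there is a journey from $(j,a)$ to $(i,a+T)$ with at most $q$ hops. If $(\Xi_q)_{ij}>0$, there is such a journey that meets an event at a time in $(a,a+T)$.*

*(ii) For $t\in[a,a+T]$, we have $[x_t]\le\Psi[x_a]$. Moreover, $\|x_t\|\le e^{L(t-a)}\|x_a\|$ for every switching signal.*

*(iii) If $V$ is a set of agents and $y$ solves the frozen mode $\sigma(a)$ with $y_a=1_Vx_a$, then*
$$[x_{a+T}-y_{a+T}]\le\Psi1_{V^c}[x_a]+\Xi1_V[x_a].$$

*Proof.* Write $\Gamma(t)=\Gamma^{\sigma(t)}$. Let $\Psi(t,b)=\sum_q\Psi_q(t,b)$ be the Peano–Baker series of $\dot\zeta=\Gamma(t)\zeta$, with
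$$\Psi_0=I,\qquad\Psi_q(t,b)=\int_{b<t_1<\dots<t_q<t}\Gamma(t_q)\cdots\Gamma(t_1)\,dt_1\cdots dt_q.$$
Set $\Psi_q=\Psi_q(a+T,a)$. Its norm bound and its part of (i) are immediate. By (2),
$$[x_t]\le[x_a]+\int_a^t\Gamma(b)[x_b]\,db,$$
and iterating this inequality proves (ii).

Let $S(b)$ be the set of agents with an event in $(a,b]$. For all other agents, $f_i^{\sigma(b)}=f_i^{\sigma(a)}$. Hence $\Delta(t)=[x_t-y_t]$ satisfies
$$\Delta(t)\le1_{V^c}[x_a]+\int_a^t\Big(\Gamma(b)\Delta(b)+1_{S(b)}\big(\Gamma(b)+\Gamma(a)\big)[y_b]\Big)db.$$
Also $[y_b]\le e^{\Gamma(a)(b-a)}1_V[x_a]$. Iteration gives (iii) with
$$\Xi=\int_a^{a+T}\Psi(a+T,b)\,1_{S(b)}\big(\Gamma(b)+\Gamma(a)\big)e^{\Gamma(a)(b-a)}\,db.$$
Expand both series, and let $\Xi_q$ collect the terms with $q$ factors $\Gamma$. Then $\Xi_0=0$ and $|\Xi_q|\le2q(LT)^q/q!\le(2LT)^q/q!$.

Suppose $(\Xi_q)_{ij}>0$. There are $b\in(a,a+T)$, agents $k\in S(b)$ and $k'$, and integers $q_1+q_2=q-1$ such that
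$$\Psi_{q_1}(a+T,b)_{ik}>0,\qquad\big(\Gamma(b)+\Gamma(a)\big)_{kk'}>0,\qquad\big(\Gamma(a)^{q_2}\big)_{k'j}>0.$$
Travel from $j$ to $k'$ at time $a$, using at most $q_2$ hops. There are two cases.

- If $k'=k$, or $k'\to k$ belongs to $G(a)$, move to $k$ at time $a$ and wait until $b$. This meets an event because $k\in S(b)$.
- Otherwise, the link $k'\to k$ appears at some time in $(a,b]$, which is an event of $k$. Wait at $k'$, cross at that time, and wait until $b$.

Finally, travel from $(k,b)$ to $(i,a+T)$ in at most $q_1$ hops. ■

**Lemma 2.** *Consider a random schedule with a fixed graph of degree $D$.*

*(i) If $c,\ell>0$ and the intensity is at most $\nu\le\frac12e^{-c}(D+3)^{-\ell-2}$, then $\mathbb Ee^{cZ_\ell(i,s)}\le2$ for all $(i,s)$.*

*(ii) Let the graph be undirected. Give each link an independent renewal clock started at time $0$, and let the events be the later renewals, assigned to both endpoints. For holding times uniform on $[\underline\delta,\bar\delta]$, the intensity is at most $eD/(\bar\delta-\underline\delta)$. For Poisson clocks of rate $\lambda$, it is at most $D\lambda$.*

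*Proof.* (i) For $m\ge1$, let $\chi_m=1$ if some journey from $(i,s)$ has $m(\gamma)=m$ and $|\gamma|\le\ell m$, and let $\chi_m=0$ otherwise.

Encode such a journey by a word. Use one of $D$ letters for each hop, another letter for each change of slot, and another to mark one event in each of the $m$ counted slots. The word has length at most $(\ell+2)m$ and determines $m$ agent–slot pairs with distinct slots. After padding with blanks, there are at most $(D+3)^{(\ell+2)m}$ words. Thus
$$\mathbb E\chi_m\le\big((D+3)^{\ell+2}\nu\big)^m\le2^{-m}e^{-cm}.$$
The claim follows from $e^{cZ_\ell(i,s)}\le1+\sum_{m\ge1}e^{cm}\chi_m$.

(ii) Put $w=\bar\delta-\underline\delta$. A sum of $k$ holding times is at most $w$ with probability at most $1/k!$. Restarting at the first renewal in an interval shows that any interval of length $w$ contains on average at most $\sum_{k\ge0}1/k!=e$ renewals, counting time $0$.

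The renewal density at $t$ equals $1/w$ times the expected number of renewals in $[t-\bar\delta,t-\underline\delta]$. It is therefore at most $e/w$. The joint density of renewals at $k$ ordered times is a product of $k$ renewal densities. Hence one link renews in each of $k$ given slots with probability at most $(e/w)^k$.

Use independence between links and sum over the at most $D^m$ choices of incident links. For Poisson clocks, the renewal density is $\lambda$. ■

## Appendix B. Checking Assumption 1

The next two lemmas verify frozen stability in the setting of Section 4.

**Lemma 3.** *Under the hypothesis of Theorem 6, system (13) satisfies (2) and Assumption 1 with constants independent of $N$ and the pattern. In the consensus case, Assumption 1 holds for zero-mean solutions.*

*Proof.* Let $P_+$ have entries $|P_{ij}|$. Then (2) holds with $\Gamma=\sum_k(|F_k|+2|H_k|)P_+^k$. Since $|P_+|\le\Lambda$, the bound $L$ is uniform.

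Freeze $P$ and diagonalize it by an orthogonal matrix $O$. The components of $\zeta=(O^\top\otimes I)z$ solve (14) at the eigenvalues of $P$. For zero-mean solutions in the consensus case, the component at eigenvalue zero vanishes.

For $t\ge s+\bar\tau$, Minkowski's inequality and (13) give
$$\max\{\|z_t\|,\|\zeta_t\|\}\le|z(t-\bar\tau)|+\int_{t-\bar\tau}^t|\dot z(b)|\,db\le c_0\max_{b\in[t-2\bar\tau,t]}|z(b)|,\tag{16}$$
where $c_0=1+\bar\tau\max_{|\rho|\le\Lambda}(|F(\rho)|+2|H(\rho)|)$. In particular, $\|\zeta_{s+\bar\tau}\|\le c_0e^{L\bar\tau}\|z_s\|$.

Apply the estimate for (14) to each component from time $s+\bar\tau$, and sum the squares. This gives uniform exponential decay of $|z(t)|=|\zeta(t)|$. Inequality (16) transfers it to $\|z_t\|$, and Lemma 1(ii) covers $[s,s+3\bar\tau]$. ■

**Lemma 4.** *Under the hypothesis of Corollary 2, there are polynomial gains and constants $M_0\ge1$, $a>0$ with $|e^{F(\rho)t}|\le M_0e^{-at}$ for $\rho\in\mathcal I$ and $t\ge0$. Put*
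$$s_1=\max_{\mathcal I}\big|[\,\mathcal A+\mathcal B\mathcal K\ \ \ \mathcal B\mathcal K\,]\big|,\qquad s_2=\max_{\mathcal I}|\mathcal L\mathcal C|.$$
*If $M_0s_1s_2\bar\tau<a$, then (14) is GUES with constants independent of $\rho\in\mathcal I$ and $\tau(\cdot)$.*

*Proof.* The existence of the gains is classical; see Sontag (1985). We recall the argument. At each $\rho$, there are $X\succ0$ and $Y$ with
$$\mathcal AX+\mathcal BY+(\mathcal AX+\mathcal BY)^\top\prec0.$$
This inequality persists nearby and is convex in $(X,Y)$, so a partition of unity gives continuous solutions on $\mathcal I$. A sufficiently close polynomial approximation of $YX^{-1}$ is then stabilizing. The gain $\mathcal L$ is obtained by duality. The block triangular matrix $F$ is Hurwitz on the compact set $\mathcal I$, which gives $M_0$ and $a$.

The matrix $H$ acts only on the first block of $\omega$, whose derivative has norm at most $s_1|\omega|$. For $t\ge s+\bar\tau$, the last term of (14) is therefore bounded by $s_1s_2\bar\tau\max_{[t-\bar\tau,t]}|\omega|$. Choose $\alpha\in(0,a)$ with
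$$\vartheta:=\frac{M_0s_1s_2\bar\tau e^{\alpha\bar\tau}}{a-\alpha}<1,$$
and let $Q(t)=\max_{b\in[s,t]}e^{\alpha(b-s)}|\omega(b)|$. Variation of constants gives $Q(t)\le M_0Q(s+\bar\tau)+\vartheta Q(t)$. Gronwall's inequality bounds $Q(s+\bar\tau)$ by a uniform multiple of $\|\omega_s\|$. Thus $Q(t)$ is also bounded by such a multiple. ■

## Appendix C. Proofs of the Theorems

*Proof of Theorem 2.* Let $A_{ij}=1/D$ if $j\to i$ is a link, and $A_{ij}=0$ otherwise. Then $|A|\le1$. Let $P(t)$ be diagonal with entries in $\{0,1\}$, and consider
$$\dot u=-u+v,\qquad\dot v=(A-2I)v+gP(t)u+w,\qquad\dot w=-w-gP(t)v.$$
Between switches, the variables $u$, $v$ and $\eta=w+gPu$ satisfy
$$\dot u=-u+v,\qquad\dot v=(A-2I)v+\eta,\qquad\dot\eta=-\eta.\tag{17}$$
Each diagonal block of this cascade contracts at rate at least one. Hence (2) and Assumption 1 hold with $\alpha=1/2$ and with $L,M$ depending only on $g$.

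We first select events that can be reached at bounded speed. Put $m=m(\gamma)$. Using slots of one parity, choose $m'\ge m/2$ events $(i_k,t_k)$ on $\gamma$ with $t_{k+1}-t_k\ge1$. Let $n_k$ be the number of hops made before the $k$-th event, and put $b_k=4\ell k-n_k$. Call $k$ a *record* if $b_k\ge b_j$ for all $j<k$.

The running maximum of $b_k$ increases only at records, and by at most $4\ell$ each time. The number of records is therefore at least
$$1+\frac{b_{m'}-b_1}{4\ell}\ge m'-\frac{|\gamma|}{4\ell}\ge\frac m4.$$

For consecutive records $j<k$, put $T=t_k-t_j\ge1$ and $d=n_k-n_j$. Then $d\le4\ell(k-j)\le4\ell T$, and $(A^d)_{i_ki_j}\ge D^{-d}$. The matrix of (17) becomes nonnegative after adding $2I$. Keeping one term of its exponential series, we see that a unit change of $\eta_{i_j}(t_j)$ changes $u_{i_k}(t_k)$ by at least
$$e^{-2T}D^{-d}\frac{T^{d+2}}{(d+2)!}\ge e^{-c_1T},\qquad c_1=2+4\ell\ln D+(4\ell+2)\ln(4\ell+2).$$
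Here we used $(d+2)!\le(d+2)^{d+2}$ and $d+2\le(4\ell+2)T$.

Start at $s=t_1$ with $u_{i_1}=1$ and all other components of $(u,v,w)$ zero. At each record $j$ except the last, choose the entry $P_{i_ji_j}$, and make no other switch before the next record $k$. The two choices give values of $\eta_{i_j}(t_j)$ that differ by $gu_{i_j}(t_j)$. Since (17) does not involve $P$, one choice gives
$$|u_{i_k}(t_k)|\ge\frac g2e^{-c_1(t_k-t_j)}|u_{i_j}(t_j)|.$$
The resulting network follows the schedule. Take $g=2e^{4(c_1\ell+1)}$. At the time $t$ of the last record,
$$|x(t)|\ge(g/2)^{m/4-1}e^{-c_1\ell m}=\frac2g\,e^m|x(s)|.\qquad■$$

*Proof of Corollary 1.* Theorem 1 shows that (b) implies (a). If (b) fails, there is an $\ell$ such that $m(\gamma)-|\gamma|/\ell$ is unbounded over $\mathscr F_k$ for infinitely many $k$. For each of these $k$, Theorem 2 gives unbounded amplification with the same constants $L,M,1/2$. Thus (a) fails. ■

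*Proof of Theorem 3.* Fix a window $[a,a+h]$ and put $\xi=[x_a]$. Let $\operatorname{dist}$ be the distance in the undirected union of the graphs in this window. Let $t_1,t_2,\dots$ be the distinct event times in $(a,a+h)$, and let $S_k$ be the set of agents with an event at $t_k$. Since $R\ge h$, Definition 3 implies the following.

$(*)$ For each agent $i$, the times $t_k$ with $\operatorname{dist}(i,S_k)\le R/2$ are at least $\delta$ apart. In particular, there are at most $1+h/\delta$ of them.

**A random partition.** Choose independent radii $\varrho_k$, uniform on $[r,R/2-r]$. Give agent $i$ the label $\{k:\operatorname{dist}(i,S_k)\le\varrho_k\}$. Agents with the same label form a *cell*. For a cell $U$, let $U^q$ be its closed $q$-neighborhood.

Let $\mu_i$ be the number of cells $U$ with $i\in U^r$. Membership of $k$ in the label is constant on the $r$-ball around $i$ unless $|\varrho_k-\operatorname{dist}(i,S_k)|\le r$. Consequently,
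$$\mu_i\le\prod_k\big(1+\mathbf 1\{|\varrho_k-\operatorname{dist}(i,S_k)|\le r\}\big).$$
Since $R\ge8r$, each indicator has mean at most $8r/R$. Only the indices in $(*)$ can contribute. By independence,
$$\mathbb E\mu_i\le\mu:=\exp\big(8r(1+h/\delta)/R\big)\le e.\tag{18}$$

**One comparison signal per cell.** For a cell $U$, form $\sigma_U$ by sampling $\sigma$ at time $a$ and at the times in the label of $U$, and holding it between samples. Extend it constantly outside the window. By $(*)$, its jumps are at least $\delta$ apart. Let $y$ solve (1) with signal $\sigma_U$ and $y_a=1_{U^r}x_a$. By hypothesis,
$$\|y_{a+h}\|\le Me^{-\alpha h}|1_{U^r}\xi|.\tag{19}$$

Since $\varrho_k\ge r$, every event in $(a,a+h)$ of an agent in $U^r$ occurs at a sampled time. These agents therefore have the same right-hand sides under $\sigma$ and $\sigma_U$ on $[a,a+h)$. They also have the same initial functions. Thus $\Delta_q(t)=\big|1_{U^q}[x_t-y_t]\big|$ satisfies
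$$\Delta_q(t)\le L\int_a^t\Delta_{q+1}(b)\,db,\qquad0\le q<r.$$
Lemma 1(ii) gives $\Delta_r(t)\le|1_{U^r}\Psi\xi|+e^{Lh}|1_{U^r}\xi|$. With $\epsilon=(Lh)^r/r!\le e^{eLh-r}$, we obtain
$$\big|1_U[x_{a+h}]\big|\le\|y_{a+h}\|+\epsilon\big(|1_{U^r}\Psi\xi|+e^{Lh}|1_{U^r}\xi|\big).\tag{20}$$

**Summation.** By (18), $\mathbb E\sum_U|1_{U^r}\zeta|^2\le\mu|\zeta|^2$ for every deterministic vector $\zeta$. Apply Minkowski's inequality to (20), over both cells and radii, and use (19). This gives
$$\|x_{a+h}\|\le\sqrt\mu\,\big(Me^{-\alpha h}+2\epsilon e^{Lh}\big)\|x_a\|\le\tfrac14e^{-\beta h}\|x_a\|,\tag{21}$$
because $\sqrt e\,(1/30+2e^{-4})<1/4$. Iterate over windows and use Lemma 1(ii) on the last incomplete one. ■

*Proof of Theorem 4.* Take $Y^2=C^2\sum_ie^{2rZ_{\ell_0}(i,s)}[\phi]_i^2$. Lemma 2(i) with $c=2r$ shows that $Z_{\ell_0}(\cdot,s)$ is almost surely finite and that $\mathbb EY^2\le2C^2\|\phi\|^2$. Theorem 1 applies to each such realization of the schedule. ■

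*Proof of Theorem 5.* Zero-mean solutions remain zero-mean. The stability hypothesis entered the proofs of Theorems 1 and 3 only through the comparison solution $y$, which need not be zero-mean. Split $y_a=(y_a-\Pi y_a)+\Pi y_a$. Linearity and $\|\Pi y_a\|\le\|y_a\|$ give
$$\|y_{a+h}\|\le2Me^{-\alpha h}\|y_a\|+e^{Lh}\|\Pi y_a\|.\tag{22}$$
We show that the last term makes a small contribution.

Write $\langle v\rangle=N^{-1}\sum_iv_i$ and $\operatorname{Var}v=\langle v^2\rangle-\langle v\rangle^2$. For any $v\in\mathbb R^N$, scalar $b$ and positive vector $W$, the identity $\Pi x_a=0$ and the Cauchy–Schwarz inequality give
$$\|\Pi(vx_a)\|^2=\|\Pi((v-b)x_a)\|^2\le\big\langle(v-b)^2/W^2\big\rangle\,|W\xi|^2,\tag{23}$$
where $\xi=[x_a]$. The spectral gap at the start of the window gives
$$\operatorname{Var}v\le\frac1{2N\underline\lambda}\sum_{i,j}a_{ij}(v_i-v_j)^2.\tag{24}$$

**Theorem 1.** Here $\|\Pi y_a\|\le\|\Pi(1_Ex_a)\|+|1_J\xi|$. Using (22) in (9) therefore at most doubles the previous bound and adds $e^{Lh}\|\Pi(1_Ex_a)\|$.

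Put $\varphi=W^{-2}$. Apply (23) with $v=1_E$, taking $b=1$ if $\lambda<e^2/\langle\varphi\rangle$ and $b=0$ otherwise. Integration gives
$$\int_0^\infty\|\Pi(1_Ex_a)\|^2d\lambda\le e^2\Big\langle\Big|1-\frac{\varphi}{\langle\varphi\rangle}\Big|\Big\rangle|W\xi|^2\le e^2\frac{\sqrt{\operatorname{Var}\varphi}}{\langle\varphi\rangle}|W\xi|^2.$$
If $a_{ij}>0$, a hop is possible in both directions, so (7) gives $|\varphi_i-\varphi_j|\le(e^{2\kappa}-1)\varphi_i$. By (24),
$$\operatorname{Var}\varphi\le\varepsilon\langle\varphi^2\rangle,\qquad\varepsilon=\frac{\Lambda(e^{2\kappa}-1)^2}{2\underline\lambda}.$$
When $\varepsilon<1$, it follows that $\operatorname{Var}\varphi/\langle\varphi\rangle^2\le\varepsilon/(1-\varepsilon)$.

With $h,r$ fixed, $\varepsilon\to0$ as $\ell\to\infty$. For large $\ell$, the added term thus has $L^2(d\lambda)$ norm at most $\frac12e^{-\beta h}|W\xi|$. Then (10) holds with $1$ in place of $1/4$, which is all that Step 3 uses. Theorem 4 follows as before, with the enlarged $\ell_0$.

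**Theorem 3.** Here $\|\Pi y_a\|\le\|\Pi(1_Ux_a)\|+|1_{U^r\setminus U}\xi|$. By (18),
$$\mathbb E\sum_U|1_{U^r\setminus U}\xi|^2\le(\mu-1)|\xi|^2.$$
If a neighbor of $i$ lies in another cell, then $\mu_i\ge2$. So (24) gives
$$\sum_U\operatorname{Var}1_U\le\frac{\Lambda}{N\underline\lambda}\sum_i(\mu_i-1).$$
Using (23) with $W=1$, $v=1_U$ and $b=\langle1_U\rangle$, we get
$$\mathbb E\sum_U\|\Pi(1_Ux_a)\|^2\le\frac\Lambda{\underline\lambda}(\mu-1)|\xi|^2.$$
Replacing (19) by (22) therefore changes the factor in (21) to at most
$$\tfrac12e^{-\beta h}+e^{Lh}\Big(1+\sqrt{\Lambda/\underline\lambda}\Big)\sqrt{\mu-1}.$$
Since $\mu\to1$ as $R\to\infty$, this is at most $e^{-\beta h}$ for large $R$. ■

*Proof of Theorem 6.* Let $d\ge1$ bound the degrees of $F$ and $H$. Define a derived schedule as follows. At time $t$, link any two agents within distance $d$ in $G(t)$. Declare $(i,t)$ an event if an agent within that distance of $i$ has an original event at $t$.

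If there is no such event, neither the $d$-ball around $i$ nor the rows of $P$ indexed by that ball change at $t$. Hence row $i$ of $P^k$ does not change for $k\le d$. Thus (13) follows the derived schedule.

In the stabilization case, Lemma 3 allows us to apply Theorem 1. In the consensus case, $\Pi$ commutes with every pattern, so $\tilde z$ is a zero-mean solution of (13). Assumption 2 holds with $a_{ij}=-P_{ij}$ for $i\ne j$, and Lemma 3 allows us to apply Theorem 5. In both cases, (6) holds for $\tilde z$ with the function $Z'_{\ell_0}$ of the derived schedule, for some $\ell_0\ge2$ independent of $N$.

Take a derived journey $\gamma'$ with $m$ counted slots. Replace each hop by at most $d$ original hops. In each counted slot, make an instantaneous round trip to an original event, using at most $2d$ hops. This gives an original journey $\gamma$ with the same starting point, $m(\gamma)\ge m$ and $|\gamma|\le d|\gamma'|+2dm$. For $\ell_1=2d\ell_0$,
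$$m(\gamma)-\frac{|\gamma|}{\ell_1}\ge\frac12\Big(m-\frac{|\gamma'|}{\ell_0}\Big).$$
Hence $Z'_{\ell_0}\le2Z_{\ell_1}$, which proves (15) with $c=2r$. Statement (i) is immediate, and (ii) follows from Lemma 2(i). ■

*Proof of Corollary 2.* Lemma 4 verifies the hypothesis of Theorem 6, with constants independent of $\tau(\cdot)$. ■
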